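# Not Every Client Can Be the Center: The Simultaneous Gain of Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-FL measures the benefit of personalized federated learning (FL) by placing a client at the center of a two-level Bayesian model. The resulting gain grows linearly with the number of clients $M$. Each client is given its own model, however, and these models cannot all hold at once. We ask how much gain a single population can offer to all of its members. We allow every population in which the clients are separated and their mean squared discrepancies obey the triangle inequality. This includes all nested and crossed random-effects designs. For rules that average local models, we prove that some client always has the equivalent of at most $\log_2 M$ independent helpers. When the local noise is small and $M$ is a power of two, the best simultaneous gain is exactly the Self-FL formula with $M-1$ replaced by $\log_2 M$, and the hypercube is the only optimal population. A logarithmic limit also holds for the mean risk of every doubly stochastic rule. Negative weights raise the optimal gain exponentially, to $M/(1+\log_2 M+o(1))$.

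## 1 Introduction

Federated learning (McMahan et al., 2017) lets clients train together without pooling their data. In its personalized form, each client wants a model for its own distribution and treats the other clients as biased sources of information. A basic problem is to determine how much these sources can be worth.

Chen et al. (2022) give an explicit answer, on which their method Self-FL is built. Client $m$ assumes that the other clients' parameters scatter independently around its own with variance $\sigma_0^2$. If the local estimate of client $k$ has variance $\sigma_k^2$, collaboration divides the risk of client $m$ by

$$
\mathrm{GAIN}_m=1+\sigma_m^2\sum_{k\ne m}(\sigma_0^2+\sigma_k^2)^{-1}. \tag{1}
$$

Self-FL applies this reasoning to every client. But if clients 2 and 3 deviate independently from client 1, then the deviations of clients 1 and 3 from client 2 are correlated. The $M$ assumptions are incompatible, which raises two questions.

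*(Q1) Suppose that all clients belong to one population, which we may design as favorably as we like. How much of the gain (1) can every client receive at the same time, and which population is best?*

*(Q2) Can the limit be avoided by looking at the typical client, or by using something other than a weighted average?*

Both questions concern the best case over populations, so standard minimax arguments do not address them. We need an obstruction that is present in every population. It comes from a simple observation: in any direction some client is the most extreme, and a client that is surrounded by many independent helpers is rarely that one.

### 1.1 Contributions

First, we answer Q1. We assign to each client an effective number of independent helpers $n_m$ and prove

$$
\sum_{m=1}^M 2^{-n_m}\ge 1
$$

(Theorem 3.1). For small noise this gives the exact optimal gain and the unique optimal population (Corollary 3.2). For any fixed noise level it gives the optimal gain within an asymptotic factor of two.

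Second, we answer Q2. We prove that for a stationary Markov chain on $M$ points with no obtuse angle, the mean step length is at most $\sqrt{\log_2M}$ times the mean length of the drift (Theorem 3.4). Hence the logarithmic limit holds on average whenever each client gives as much weight as it receives. Without such balance, almost all clients can have polynomial gains (Section 4). We also find the optimal gain when negative weights are allowed (Theorem 3.6).

### 1.2 Related work

**Gains from collaboration.** Weighted averages of local estimators are studied by Grimberg et al. (2021), Donahue and Kleinberg (2021), and Blanchard et al. (2024). Weighted gradients are studied by Even et al. (2022) and Kiselman and Levy (2026). Blanchard et al. are closest to our setting. They give oracle and minimax bounds for convex combinations in terms of the neighbors of each task, and they also treat the risk averaged over tasks. Their bounds guard against unfavorably aligned biases, whereas we ask how favorably the biases can be aligned for all clients at once. Kuruzov et al. (2026) study independent client biases around one common target. We are not aware of an earlier limit on the best simultaneous gain.

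**Sets without obtuse angles.** Danzer and Grünbaum (1962) proved that such a set in $\mathbb R^p$ has at most $2^p$ points. Our proof of Theorem 3.6 is a perturbation of their volume argument. Lim and McCann (2020) bound the size of sets with slightly obtuse angles through the cones at their vertices. Random projections of sets without obtuse angles are central to Arora et al. (2009). A subset of a hypercube with $M$ points has average degree at most $\log_2M$ (see Hart, 1976). Theorem 3.4 extends this bound, with the same constant, to all sets without obtuse angles and to arbitrary weights.

**Gaussian inequalities.** We use the entropy form of the Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009; Lehec, 2013). Its one-dimensional case is the Gaussian Hölder inequality of Chen, Dafnis and Paouris (2015). The partition into cells of equal mass in Appendix C is the standard one from semi-discrete transport (Aurenhammer et al., 1998).

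## 2 Population Perspective of Personalized FL

Throughout, $M\ge2$, $[M]=\{1,\dots,M\}$ and $L=\log_2M$.

### 2.1 Populations and averaging rules

A *population* is a family of square-integrable random variables $\theta_1,\dots,\theta_M$. Client $m$ observes $z_m=\theta_m+\varepsilon_m$. The noises are centered, independent of each other and of the population, and have variances $\sigma_m^2>0$. Put $D_{mk}=\mathbb E(\theta_m-\theta_k)^2$. We call the population *metric* if, for a given $\sigma_0>0$,

- **(A1)** $D_{mk}\ge\sigma_0^2$ for all $m\ne k$;
- **(A2)** $\mathbb E[(\theta_j-\theta_m)(\theta_k-\theta_m)]\ge0$ for all $j,k,m$.

Condition (A2) is equivalent to the triangle inequality $D_{jk}\le D_{jm}+D_{mk}$. Only second moments will matter, so vector-valued parameters are also covered, with products replaced by inner products.

**Remark 2.1 (Scope of the assumptions).** Condition (A1) says that the clients really are heterogeneous. Condition (A2) is automatic in the following cases.

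- *Additive random effects.* Let $\theta_m=\theta_0+\sum_{i\in T_m}\xi_i$ with independent centered $\xi_i$. Then $D_{mk}$ is a weighted size of the symmetric difference $T_m\triangle T_k$, which is a metric. This covers hierarchies of any depth and crossed factors, such as device type, accent and room.
- *Classification.* Let $\theta_m$ be a $\pm1$-valued labeling function on a common input distribution. Then $D_{mk}$ is four times the probability of disagreement.

An *averaging rule* is a row-stochastic matrix $W$, with estimates $\hat\theta_m=\sum_kW_{mk}z_k$. It may be chosen with full knowledge of the law of the population. Its risk at client $m$ is

$$
R_m(W)=b_m^2+\sum_kW_{mk}^2\sigma_k^2,\qquad b_m^2=\mathbb E\Big(\sum_kW_{mk}\theta_k-\theta_m\Big)^2 .
$$

The personalized target of Self-FL is an averaging rule. We define the *gain* of client $m$ as $G_m=\sigma_m^2/\min_WR_m(W)$.

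### 2.2 The gain of one client

Let $c_m$ be the precision of the best leave-one-out initialization:

$$
\frac1{c_m}=\min_w\ \mathbb E\Big(\sum_{k\ne m}w_kz_k-\theta_m\Big)^2,
$$

where $w$ ranges over probability vectors on $[M]\setminus\{m\}$. The error of this initialization is uncorrelated with $\varepsilon_m$. Optimizing the weight given to $z_m$ therefore yields

$$
G_m=1+\sigma_m^2c_m. \tag{2}
$$

**Proposition 2.2.** *For each fixed $m$, the maximum of $G_m$ over metric populations is $\mathrm{GAIN}_m$.*

*Proof.* By (A1) and (A2), the objective defining $c_m$ is at least $\sum_{k\neq m}w_k^2(\sigma_0^2+\sigma_k^2)$. Hence $c_m\le\sum_{k\ne m}(\sigma_0^2+\sigma_k^2)^{-1}$. Equality holds when the differences $\theta_k-\theta_m$ are independent $\mathcal N(0,\sigma_0^2)$, and this population is metric. ∎

Thus (1) is exactly the limit for one client in our class of populations. Question Q1 asks for the maximum of $\min_mG_m$ over the same class.

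## 3 Limits on the Simultaneous Gain

### 3.1 The worst-off client

For $M=2^L$, the *cube population* is indexed by $x\in\{0,1\}^L$ and given by

$$
\theta_x=\theta_0+\sigma_0\sum_{i=1}^Lx_i\xi_i,\qquad \xi_i\ \text{i.i.d. }\mathcal N(0,1).
$$

Every client deviates independently from each of its $L$ neighbors. We identify populations that have the same matrix $D$ up to relabeling.

**Theorem 3.1.** *Let $s=\min\{\sigma_0^2/12,\sigma_1^2,\dots,\sigma_M^2\}$ and $n_m=(\sigma_0^2+s)c_m$. Every metric population satisfies*

$$
\sum_{m=1}^M2^{-n_m}\ge1 .
$$

*In particular, some client has*

$$
G_m\le1+\frac{\sigma_m^2\log_2M}{\sigma_0^2+s}.
$$

*If $n_m\ge\log_2M$ for all $m$, then $M$ is a power of two and the population is the cube.*

**Corollary 3.2.** *Let $M=2^L$ and $\sigma_m^2=\sigma^2\le\sigma_0^2/12$ for all $m$. Then*

$$
\max_{\text{metric populations}}\ \min_m\,G_m=1+\frac{\sigma^2\log_2M}{\sigma_0^2+\sigma^2},
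$$

*and the cube is the only maximizer.*

*Proof.* In the cube, averaging the $L$ neighbors gives $c_m\ge L/(\sigma_0^2+\sigma^2)$. Now apply (2) and Theorem 3.1 with $s=\sigma^2$. ∎

**Remark 3.3 (Interpretation of Theorem 3.1).** In the setting of the corollary, $n$ independent helpers supply precision $n/(\sigma_0^2+\sigma^2)$. So $n_m$ is the number of independent helpers that the whole federation is worth to client $m$. Formula (1) takes $n_m=M-1$. Among a million clients, some client has $n_m<20$.

In high dimension, learning the weights from data does not help. Suppose that parameters and noises have $d$ i.i.d. coordinates. By the law of large numbers, the normalized loss $d^{-1}\|\sum_kW_{mk}z_k-\theta_m\|^2$ converges almost surely to $R_m(W)$ as $d\to\infty$, uniformly in $W$. In this limit the bound applies even to weights chosen in hindsight.

### 3.2 The typical client

Call $W$ *balanced* if it is doubly stochastic. Every symmetric rule is balanced, including the Self-FL target when the noise levels are equal.

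**Theorem 3.4.** *Let the population be metric, let $W$ be an averaging rule, and let $\pi$ be a probability vector with $\pi W=\pi$. Then*

$$
\sum_{m,k}\pi_mW_{mk}\sqrt{D_{mk}}\ \le\ \sqrt{\log_2M}\ \sum_m\pi_mb_m. \tag{3}
$$

*Equality holds for the uniform average over neighbors in the cube. Moreover,*

$$
\sum_m\pi_m\sqrt{R_m(W)\big(\sigma_m^{-2}+\sigma_0^{-2}\log_2M\big)}\ \ge\ 1. \tag{4}
$$

*In particular, if $W$ is balanced and $\sigma_m^2=\sigma^2$ for all $m$, then*

$$
\frac1M\sum_mR_m(W)\ \ge\ \frac{\sigma^2}{1+(\sigma^2/\sigma_0^2)\log_2M}.
$$

**Remark 3.5 (Interpretation of Theorem 3.4).** The left side of (3) is the typical discrepancy between a client and one helper drawn according to $W$. The sum on the right is the typical discrepancy left after averaging the helpers. Averaging can divide the variance of the noise by $M$, but it can divide the squared discrepancy by at most $\log_2M$. Inequality (3) does not involve $\sigma_0$, so it is also informative when the clients are separated on many different scales.

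### 3.3 Negative weights

A *signed rule* is a real matrix $W$ whose rows sum to one. Suppose that the noise is Gaussian and that the population is a centered Gaussian vector plus a common shift with a flat prior. Then the posterior mean is a signed rule, so the next result also limits the Bayes gain.

**Theorem 3.6.** *Fix $\sigma^2/\sigma_0^2$ and let $\sigma_m^2=\sigma^2$ for all $m$. As $M\to\infty$, uniformly over metric populations and signed rules,*

$$
\frac1M\sum_mR_m(W)\ \ge\ \frac{\sigma^2\,(1+\log_2M-o(1))}{M}.
$$

*In the cube, a signed rule gives every client the risk $\sigma^2(1+\log_2M)/M$.*

**Remark 3.7 (The role of subtraction).** In the cube, a client can learn the effect of an attribute from the *difference* between two distant clients. An average cannot use this information without also importing the other attributes of those clients. Subtraction raises the gain from order $\log M$ to order $M/\log M$. Even the Bayes rule therefore falls short of the linear growth in (1).

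## 4 Case Studies

We now compute examples that test each hypothesis. All noise variances equal $\sigma^2$, and all $\xi$'s are independent standard normal variables.

**Larger noise.** Let $M=2^L$. Index the clients by the vectors $x\in\{0,1\}^{L+1}$ of even weight, and put $\theta_x=2^{-1/2}\sigma_0\sum_ix_i\xi_i$. Averaging the $\binom{L+1}2$ nearest clients gives

$$
\frac1{c_m}\le\frac{2}{L+1}\Big(\sigma_0^2+\frac{\sigma^2}{L}\Big).
$$

The resulting rule is symmetric. Hence the gain bounds of Theorems 3.1 and 3.4 are tight within a factor of four whenever $\sigma^2\le L\sigma_0^2$. For fixed $\sigma^2/\sigma_0^2$ they are tight within a factor $2+o(1)$.

**The exact formula needs a noise restriction.** Let $M=3^k$ and $\theta_x=2^{-1/2}\sigma_0\sum_{i\le k}\xi_{i,x_i}$ for $x\in\{1,2,3\}^k$. Averaging the $2k$ neighbors gives $c_m\ge4k/(3\sigma_0^2+2\sigma^2)$. This exceeds $\log_2M/(\sigma_0^2+\sigma^2)$ when $\sigma^2\ge\sigma_0^2$. So the constant $1/12$ in Theorem 3.1 cannot be raised to $1$.

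**Unbalanced rules.** Let $q$ be a large prime, and let $X\subset\mathbb F_q$ have $\ell=\lceil q^{2/3}\rceil$ elements. Clients are subsets $T\subset X\times\mathbb F_q$, with $\theta_T=\sigma_0\sum_{i\in T}\xi_i$. We include the $q^3$ graphs of polynomials of degree at most two, and the $\binom\ell2q^2$ pairs of points with different first coordinates. Thus $M\asymp q^{10/3}$.

Each pair lies in exactly $q$ graphs, and no two of these share a third point. Averaging them gives the pair the risk

$$
\frac{(\ell-2)\sigma_0^2+\sigma^2}{q}=O(M^{-1/10}).
$$

The graphs form an $O(M^{-1/10})$ fraction of the clients, and we let them train alone. The mean risk is then $O(M^{-1/10})$. So Theorem 3.4 needs balance. Its general form (4) shows who is left behind: the clients that carry the stationary distribution of the rule.

**Obtuse angles.** Let $\theta_m=\varrho\,(\xi_1\cos(2\pi m/M)+\xi_2\sin(2\pi m/M))$, where $2\varrho\sin(\pi/M)=\sigma_0$. This population satisfies (A1). Averaging the $2j+1$ nearest clients has risk $O(\sigma_0^2j^4/M^2+\sigma^2/j)$, which is $O(M^{-2/5})$ for $j\asymp M^{2/5}$. So (A2) cannot be dropped.

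**Nested hierarchies.** Suppose that the noise is Gaussian and that the prior is proportional to $\exp(-\theta^\top\mathcal L\theta/2)$, where $\mathcal L$ is the Laplacian of a connected weighted graph. Integrating out the latent nodes of a Gaussian tree hierarchy gives such a prior. The identity of Foster (1949) reads

$$
\sum_{j<k}|\mathcal L_{jk}|D_{jk}=\mathbb E\,\theta^\top\mathcal L\theta=M-1 .
$$

By (A1), $\operatorname{tr}\mathcal L\le2(M-1)/\sigma_0^2$. Jensen's inequality then bounds the mean Bayes risk:

$$
M^{-1}\operatorname{tr}(\sigma^{-2}I+\mathcal L)^{-1}\ge(\sigma^{-2}+2\sigma_0^{-2})^{-1}.
$$

On average, a nested hierarchy is worth at most two noiseless helpers, however deep it is.

## 5 Concluding Remarks

The gain that Self-FL assigns to a client is optimal for that client alone. When all clients must benefit in one metric population, the best gain has order $\log M$ for averaging rules and $M/\log M$ for signed rules. The hypercube is extremal in both problems, exactly in the first at small noise and asymptotically in the second.

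Three problems remain open. First, we have not found the exact constant for averaging rules when $\sigma^2>\sigma_0^2/12$. Second, we have not determined the order of the optimal gain when $\sigma^2\gg\sigma_0^2\log M$. Third, the best exponent for the mean risk of unbalanced rules is unknown.

The Appendix contains the proofs of the three theorems.

---

# Appendix

Section A fixes notation and proves two Gaussian lemmas. Sections B, C and D prove Theorems 3.1, 3.4 and 3.6.

## A Notation and Gaussian Tools

We rescale so that $\sigma_0=1$. The variables $\theta_m-\theta_1$ span a finite-dimensional Hilbert space. Hence there are points $x_1,\dots,x_M\in\mathbb R^p$ with $|x_m-x_k|^2=D_{mk}$. They are at distance at least one from each other and form no obtuse angle. Also, $b_m=|\sum_kW_{mk}(x_k-x_m)|$.

Let $\gamma$ denote the standard Gaussian measure, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\psi=-\ln\Phi$.

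Fix a probability measure $\mu$ on $\mathbb R^p$ with finite entropy relative to $\gamma$. For a subspace $E$ with orthogonal projector $P_E$, let $H(E)\geq 0$ be the entropy of the marginal of $\mu$ on $E$ relative to the standard Gaussian measure on $E$. We write $H(e)$ when $E$ is the line spanned by $e$. If the marginal is supported on a set of Gaussian measure $u$, then Jensen's inequality gives

$$
H(E)\ge\ln(1/u). \tag{5}
$$

For a positive semidefinite matrix $Q$, define

$$
\mathcal H(Q)=\sup\Big\{\sum_i\omega_iH(E_i):\ \omega_i\ge0,\ \sum_i\omega_iP_{E_i}\preceq Q\Big\},
$$

where the sums are finite. The functional $\mathcal H$ is monotone, positively homogeneous and superadditive.

We use two published results.

**Entropic Brascamp–Lieb inequality** (Carlen and Cordero-Erausquin, 2009; Lehec, 2013, Theorem 16). If $\omega_i\ge0$ and $\sum_i\omega_iP_{E_i}=I$, then $\sum_i\omega_iH(E_i)\le H(\mathbb R^p)$.

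A sum that is only $\preceq I$ can be completed to $I$ using the spectral decomposition of the remainder. Therefore

$$
\mathcal H(I)\le H(\mathbb R^p). \tag{6}
$$

**Convexity of the normal hazard rate** (Sampford, 1953). The function $y\mapsto\phi(y)/\Phi(-y)$ is convex on $\mathbb R$. Equivalently, $\psi''$ is nonincreasing.

**Lemma A.1.** *For all real $x$, we have $\sqrt{\psi(x)}\ge\sqrt{\ln2}-x/\sqrt{2\pi\ln2}$.*

*Proof.* Denote the right side by $l(x)$, and put $F=l^2-\psi$. We have $\psi(0)=\ln2$, $\psi'(0)=-\sqrt{2/\pi}$ and $\psi''(0)=2/\pi$. Thus

$$
F(0)=F'(0)=0,\qquad F''(0)=\frac1{\pi\ln2}-\frac2\pi<0 .
$$

Since $F''$ is nondecreasing, there is $x_0\in(0,\infty]$ such that $F$ is concave before $x_0$ and convex after it. On the concave part, $F$ lies below its tangent at zero, so $F\le0$.

Let $x_1>0$ be the zero of $l$. Then $F(x_1)=-\psi(x_1)<0$. If $x_0<x_1$, convexity gives $F\le0$ on $[x_0,x_1]$. This proves the claim for $x\le x_1$. For $x>x_1$ we have $l(x)<0$. ∎

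**Lemma A.2.** *Let $e,f$ be unit vectors with $\rho=\langle e,f\rangle\in[0,13/24]$, and let $1\le t\le13/12$. Suppose that $\mu$ is supported on $\{y:\langle y,e\rangle\le0,\ \langle y,f\rangle\le0\}$. Then*

$$
Q=ee^\top+ff^\top-\tfrac t2(ef^\top+fe^\top)
$$

*satisfies $\mathcal H(Q)>\ln2$.*

*Proof.* Let $u_\pm$ be the unit vectors along $e\pm f$, and let $E$ be their span. Then

$$
Q=(1+\rho)(1-\tfrac t2)\,u_+u_+^\top+(1-\rho)(1+\tfrac t2)\,u_-u_-^\top\ \succeq\ \alpha\,u_+u_+^\top+\beta\,u_-u_-^\top,
$$

where $\alpha=\frac{11}{24}(1+\rho)$ and $\beta=\frac32(1-\rho)$. We show that $\mathcal H(Q)>0.697>\ln2$.

*Case 1: $\rho\ge1/4$.* The supporting wedge has Gaussian measure

$$
\frac14+\frac{\arcsin\rho}{2\pi}\le0.25+0.17\rho<0.343 .
$$

Since $Q\succeq\min(\alpha,\beta)P_E$, inequality (5) gives

$$
\mathcal H(Q)\ge\min(\alpha,\beta)\,\ln\frac1{0.25+0.17\rho}.
$$

For $\rho\ge1/2$, the right side is at least $\frac{11}{16}\ln(1/0.343)>0.73$.

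For $\rho\in[1/4,1/2]$, the minimum is $\alpha$. The right side is then increasing in $\rho$, because the logarithm exceeds one while $0.17(1+\rho)/(0.25+0.17\rho)<1$. Its value at $\rho=1/4$ exceeds $0.704$.

*Case 2: $\rho\le1/4$.* Here $\beta>\alpha$, so

$$
\mathcal H(Q)\ge\alpha H(E)+(\beta-\alpha)H(u_-).
$$

In the coordinates $U=\langle y,u_+\rangle$ and $V=\langle y,u_-\rangle$, the wedge is $\{U\le-\kappa|V|\}$, where $\kappa^2=(1-\rho)/(1+\rho)\le1$. The chain rule for relative entropy, with (5) applied conditionally on $V$, gives

$$
H(E)\ge H(u_-)+\mathbb E_\mu\psi(-\kappa|V|).
$$

By the Gibbs variational principle,

$$
\mathcal H(Q)\ge\beta H(u_-)+\alpha\,\mathbb E_\mu\psi(-\kappa|V|)\ge-\beta\ln\mathbb E_\gamma\big[\Phi(-\kappa|V|)^{\alpha/\beta}\big].
$$

For a standard normal $\xi$ and $v\ge0$, we have $2\Phi(-v)=e^{-v^2/2}\,\mathbb Ee^{-v|\xi|}$. Jensen's inequality gives

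$$
\mathbb Ee^{-\kappa v|\xi|}\le(\mathbb Ee^{-v|\xi|})^{\kappa}\le(\mathbb Ee^{-v|\xi|})^{\kappa^2}.
$$

Hence $2\Phi(-\kappa v)\le(2\Phi(-v))^{\kappa^2}$. Under $\gamma$, the variable $2\Phi(-|V|)$ is uniform on $(0,1)$. Also, $\kappa^2\alpha/\beta=11/36$. It follows that

$$
\mathcal H(Q)\ge\alpha\ln2+\beta\ln(47/36).
$$

The right side is affine in $\rho$. It exceeds $0.717$ at $\rho=0$ and $0.697$ at $\rho=1/4$. ∎

## B Proof of Theorem 3.1

Let

$$
C_m=\{y:\langle y,x_k-x_m\rangle\le0\ \text{ for all }k\}.
$$

This is the cone of directions in which client $m$ is extreme. The cones cover $\mathbb R^p$ and overlap only in null sets, so $\sum_m\gamma(C_m)=1$. It therefore suffices to prove

$$
\gamma(C_m)\le2^{-n_m}. \tag{7}
$$

Fix $m$. We may assume that $\gamma(C_m)>0$. Let $\mu=\gamma(\cdot\mid C_m)$, so that $H(\mathbb R^p)=\ln(1/\gamma(C_m))$.

**Step 1: optimal weights.** For $j,k\ne m$, write $x_k-x_m=d_ke_k$ with $|e_k|=1$ and $d_k\ge1$. Put

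$$
\rho_{jk}=\langle e_j,e_k\rangle\ge0,\qquad K_{jk}=\frac{d_jd_k\rho_{jk}+s\,\mathbf 1\{j=k\}}{1+s}.
$$

Let $w$ minimize $w^\top Kw$ over probability vectors, and let $S$ be its support. Put $\nu=1/(w^\top Kw)$ and $a=\nu w$. Since $\sigma_k^2\ge s$, we have $\nu\ge(1+s)c_m=n_m$. The first-order conditions give

$$
(Ka)_k=1\quad(k\in S),\qquad\sum_{j,k\in S}a_ja_kK_{jk}=\nu. \tag{8}
$$

**Step 2: a decomposition into pairs.** Let $A=\sum_{k\in S}a_ke_ke_k^\top$. By (8),

$$
2A=\sum_{j,k\in S}a_ja_kK_{jk}\,(e_je_j^\top+e_ke_k^\top).
$$

Direct multiplication gives

$$
A^2=\sum_{j,k\in S}a_ja_k\rho_{jk}\,\tfrac12(e_je_k^\top+e_ke_j^\top).
$$

If $K_{jk}=0$, then $\rho_{jk}=0$, and we omit the pair. For the other pairs, put $t_{jk}=\rho_{jk}/K_{jk}$ and

$$
Q_{jk}=e_je_j^\top+e_ke_k^\top-\tfrac{t_{jk}}2(e_je_k^\top+e_ke_j^\top).
$$

Since $(I-A)^2\succeq0$, we obtain

$$
\sum_{j,k\in S}a_ja_kK_{jk}\,Q_{jk}=2A-A^2\preceq I. \tag{9}
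$$

Explicitly,

$$
t_{kk}=\frac{1+s}{d_k^2+s}\le1,\qquad t_{jk}=\frac{1+s}{d_jd_k}\le\frac{13}{12}\quad(j\ne k).
$$

**Step 3: each pair contributes at least $\ln2$.** Suppose first that $t=t_{jk}\le1$. Then

$$
Q_{jk}=(1-\tfrac t2)(e_je_j^\top+e_ke_k^\top)+\tfrac t2(e_j-e_k)(e_j-e_k)^\top .
$$

The measure $\mu$ is supported where $\langle y,e_j\rangle\le0$ and $\langle y,e_k\rangle\le0$. By (5), both $H(e_j)$ and $H(e_k)$ are at least $\ln2$. Thus

$$
\mathcal H(Q_{jk})\ge(2-t)\ln2\ge\ln2. \tag{10}
$$

Suppose next that $t_{jk}>1$. Then $j\ne k$ and $d_jd_k<13/12$. The two helpers are separated, so $D_{jk}\ge1$. Together with $(d_j^2-1)(d_k^2-1)\ge0$, this gives

$$
\rho_{jk}=\frac{d_j^2+d_k^2-D_{jk}}{2d_jd_k}\le\frac{d_j^2+d_k^2-1}{2d_jd_k}\le\frac{d_jd_k}2\le\frac{13}{24}.
$$

Lemma A.2 now yields $\mathcal H(Q_{jk})>\ln2$.

Combining (6), (8) and (9), we conclude that

$$
\ln\frac1{\gamma(C_m)}\ \ge\ \sum_{j,k\in S}a_ja_kK_{jk}\,\mathcal H(Q_{jk})\ \ge\ \nu\ln2\ \ge\ n_m\ln2. \tag{11}
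$$

This proves (7). It follows that $\min_mn_m\le L$, and (2) gives the bound on the gain.

**Step 4: the case of equality.** Suppose that $n_m\ge L$ for all $m$. Since the measures $\gamma(C_m)$ sum to one, each equals $1/M$. Hence (11) holds with equality throughout, and $\nu=L$.

By (10), equality forces $t_{kk}=1$, so $d_k=1$ for all $k\in S$. If $K_{jk}>0$ for two distinct $j,k\in S$, then $t_{jk}=1+s>1$, and Lemma A.2 makes (11) strict. So the vectors $(e_k)_{k\in S}$ are orthonormal and $K$ is the identity on $S$. By (8), $a_k=1$ on $S$ and $|S|=L$. Thus $L$ is an integer, and every point has $L$ neighbors at unit distance in orthonormal directions.

The cone $C_m$ is contained in $\{y:\langle y,e_k\rangle\le0\text{ for }k\in S\}$. Both cones are closed and have Gaussian measure $2^{-L}$, and the larger one is the closure of its interior. They are therefore equal. Taking polar cones shows that every $x_j-x_m$ is a nonnegative combination of $(e_k)_{k\in S}$.

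Place $x_1$ at the origin, with its $L$ neighbors at the standard basis vectors of $\mathbb R^L$. All points then lie in the nonnegative orthant of $\mathbb R^L$. Condition (A2) at the $i$-th neighbor shows that all $i$-th coordinates are at most one. So all points lie in $[0,1]^L$.

Suppose that one of the points is a vertex of this cube. Its $L$ orthonormal neighbor directions lie in an orthant of $\mathbb R^L$. They must have disjoint supports, so they are the edge directions of the cube. Hence all adjacent vertices belong to the population. Starting from the origin, we obtain all $2^L=M$ vertices. ∎

## C Proof of Theorem 3.4

**Step 1: cells of equal mass.** For $h\in\mathbb R^M$, let

$$
C_m(h)=\{y:\langle y,x_k-x_m\rangle\le h_k-h_m\ \text{ for all }k\},
$$

and consider

$$
F(h)=\int\max_m\big(\langle y,x_m\rangle-h_m\big)\,d\gamma(y)+\frac1M\sum_mh_m .
$$

This function is continuous and is unchanged when a constant is added to $h$. It satisfies $F(h)\ge\frac1M\sum_mh_m-\min_mh_m$, so it attains its minimum.

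The points $x_m$ are distinct, so ties in the maximum have measure zero. Hence $F$ is differentiable, with $\partial_mF=1/M-\gamma(C_m(h))$. Fix a minimizer $h$. Every cell then has measure $1/M$.

**Step 2: a bound for one client.** Fix $m$, and let $S=\{k\ne m:W_{mk}>0\}$. For $k\in S$, put

$$
w_k=W_{mk},\qquad v_k=x_k-x_m,\qquad d_k=|v_k|,\qquad\tau_k=\sum_{j\in S}w_j\langle v_j,v_k\rangle .
$$

By (A2), $\tau_k\ge w_kd_k^2>0$. Also, $\sum_{k\in S}w_k\tau_k=b_m^2$.

Assume that $S$ is nonempty. The matrix $\sum_{k\in S}(w_k/\tau_k)v_kv_k^\top$ has the same nonzero eigenvalues as the matrix $B$ with entries $B_{kj}=(w_k/\tau_k)\langle v_k,v_j\rangle$. The entries of $B$ are nonnegative, and $Bw=w$ with $w$ strictly positive. So $B$ has spectral radius one, and

$$
\sum_{k\in S}\frac{w_k}{\tau_k}\,v_kv_k^\top\preceq I .
$$

Take $\mu=\gamma(\cdot\mid C_m(h))$, for which $H(\mathbb R^p)=\ln M$. By (5), $H(v_k)\ge\psi((h_k-h_m)/d_k)$. Inequality (6) therefore gives

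$$
\ln M\ge\sum_{k\in S}\frac{w_kd_k^2}{\tau_k}\,\psi\Big(\frac{h_k-h_m}{d_k}\Big).
$$

Multiply by $b_m^2=\sum_kw_k\tau_k$, and apply the Cauchy–Schwarz inequality and then Lemma A.1:

$$
\begin{aligned}
b_m\sqrt{\ln M}&\ge\sum_{k\in S}w_kd_k\sqrt{\psi\Big(\frac{h_k-h_m}{d_k}\Big)}\\
&\ge\sqrt{\ln2}\,\sum_kW_{mk}\sqrt{D_{mk}}-\frac1{\sqrt{2\pi\ln2}}\sum_kW_{mk}(h_k-h_m).
\end{aligned}
$$

The resulting inequality is trivially true when $S$ is empty.

**Step 3: averaging over clients.** Multiply by $\pi_m$ and sum over $m$. The terms containing $h$ cancel because $\pi W=\pi$. This proves (3). In the cube, each step has length one and $b_m=L^{-1/2}$, so equality holds.

For (4), note that $R_m(W)\ge W_{mm}^2\sigma_m^2+b_m^2$. The Cauchy–Schwarz inequality gives

$$
\sqrt{R_m(W)(\sigma_m^{-2}+L)}\ge W_{mm}+\sqrt L\,b_m .
$$

By (3) and (A1), $\sqrt L\sum_m\pi_mb_m\ge\sum_m\pi_m(1-W_{mm})$. Averaging the last display under $\pi$ proves (4). For a balanced rule, take $\pi$ uniform and apply Jensen's inequality. ∎

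## D Proof of Theorem 3.6

**Step 1: the optimal signed rule.** Translate the points so that $\sum_mx_m=0$. Their Gram matrix $\Gamma$ satisfies $\Gamma\mathbf 1=0$. Let $f_1,\dots,f_{M-1}$ be orthonormal eigenvectors of $\Gamma$ that are orthogonal to $\mathbf 1$, with eigenvalues $\lambda_i\ge0$. Since $W\mathbf 1=\mathbf 1$,

$$
\sum_mR_m(W)=\sigma^2+\sum_i\big(\lambda_i|(W-I)f_i|^2+\sigma^2|Wf_i|^2\big)\ge\sigma^2(1+\Delta),
$$

where

$$
\Delta=\sum_i\frac{\lambda_i}{\lambda_i+\sigma^2}.
$$

We must show that $\Delta\ge L-o(1)$, so we may assume that $\Delta\le L$. All error terms below depend only on $M$ and $\sigma^2$.

**Step 2: projection to low dimension.** Let $r$ be the number of eigenvalues larger than $\sqrt M$. The definition of $\Delta$ gives

$$
r\le(1+\sigma^2/\sqrt M)\,\Delta,\qquad\sum_{\lambda_i\le\sqrt M}\lambda_i\le(\sqrt M+\sigma^2)L. \tag{12}
$$

Let $y_m$ be the projection of $x_m$ on the span of the $r$ leading principal directions. The second sum in (12) equals $\sum_m|x_m-y_m|^2$.

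Put $\epsilon=M^{-1/4}$, and let $J$ be the set of clients with $|x_m-y_m|^2\le\epsilon$. By Markov's inequality, $|J|\ge M-O(M^{3/4}L)$. For $j,k,m\in J$ with $j\ne m$, conditions (A1) and (A2) give

$$
|y_j-y_m|^2\ge1-4\epsilon,\qquad\langle y_j-y_m,\,y_k-y_m\rangle\ge-4\epsilon. \tag{13}
$$

**Step 3: a volume argument.** Let $M$ be large enough that $4\epsilon<1$, and put $\delta=4\epsilon/(1-4\epsilon)$. Let $P$ be the convex hull of $\{y_m:m\in J\}$. For $m\in J$, define

$$
P_m=y_m+\frac{P-y_m}{2(1+\delta)}\subset P .
$$

For distinct $j,m\in J$, consider the affine function

$$
f(y)=\frac{\langle y-y_m,\,y_j-y_m\rangle}{|y_j-y_m|^2}.
$$

It satisfies $f(y_m)=0$ and $f(y_j)=1$. Applying (13) at both $m$ and $j$ shows that $-\delta\le f\le1+\delta$ on $P$. Hence $f\le1/2$ on $P_m$ and $f\ge1/2$ on $P_j$.

The sets $P_m$ therefore have disjoint relative interiors. Comparing volumes in the affine hull of $P$, which has dimension at most $r$, gives $|J|\le(2(1+\delta))^r$. With (12), we obtain

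$$
L-o(1)\le\log_2|J|\le\big(1+\log_2(1+\delta)\big)\big(1+\sigma^2/\sqrt M\big)\Delta\le\Delta+O(LM^{-1/4}).
$$

This proves the lower bound.

**Step 4: the cube.** Let $W$ be the orthogonal projector onto the affine functions on $\{0,1\}^L$. Its rows sum to one and it reproduces $\theta$, so $b_m=0$. By symmetry, each diagonal entry equals $(L+1)/M$. Thus

$$
R_m(W)=\sigma^2(WW^\top)_{mm}=\frac{\sigma^2(L+1)}M
$$

for every client. ∎
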